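\documentclass{article}
\usepackage[letterpaper,margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\VN}{V_{\mathrm{N}}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\design}{\textsc{Shadow-Play}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}

\title{The Allocation Game: Which Causal Effects Admit\\ Adaptive Neyman Allocation in Sequential Experiments}
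\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive experiment can estimate the average treatment effect as precisely as the infeasible Neyman design, even when the potential outcomes are fixed and arrive in an arbitrary order.
Many experiments report something else, such as a risk ratio, an odds ratio or a relative lift.
Under i.i.d.\ sampling the choice of estimand does not affect whether the Neyman variance can be attained. We show that in the design-based framework it is decisive.
For bounded vector outcomes and any smooth function of the arm means, we characterize the first-order precision guarantees that can be met by any adaptive design and any estimator: they are exactly those that can be met in a deterministic allocation game.
This yields a dichotomy. If an explicit inequality holds for all pairs of populations, then Neyman regret $O(\sqrt{T}\log^3T)$ is achievable. Otherwise every procedure has linear regret.
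Solving the inequality, we find that among functions of the two means of an outcome with at least three values, only transformed linear contrasts admit Adaptive Neyman Allocation. A similar rigidity holds for contrasts of distributional functionals.
For the risk ratio and the odds ratio with rare events, no adaptive procedure improves on a fair coin in the worst case, to leading order.
\end{abstract}

\tableofcontents

\section{Introduction}

Vaccine trials report risk ratios, many other clinical trials report odds ratios, and online experiments report relative changes in revenue.
In each case the most precise way to divide units between treatment and control depends on outcomes that are unknown when the experiment begins.
A sequential experiment can try to learn this division as it runs.

\citet{DGH} formulated this problem, Adaptive Neyman Allocation, in a framework where the potential outcomes are deterministic and may drift arbitrarily.
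They showed that for the average treatment effect an adaptive design can match the variance of the best Bernoulli design chosen in hindsight.
Later work has improved the rates and strengthened the benchmark.
In all of these results, giving up the i.i.d.\ assumption can slow the convergence to the optimal variance but does not prevent it.

In this paper, we ask how much precision adaptivity can guarantee for a general estimand.
One might expect the delta method to reduce the question to the linear case.
The obstacle is that the linearization takes place at the means of the \emph{whole} population.
The cost of an early assignment therefore depends on units that have not yet arrived.
We show that this obstacle can be overcome only for exceptional estimands.
Our contributions are these.

\begin{enumerate}
\item \textbf{The Allocation Game}: A first-order bound on the mean squared error can be guaranteed by some design and estimator if and only if it can be guaranteed in a deterministic game with full information (Theorem~\ref{thm:game}). The lower bound allows biased estimators. The upper bound is given by an explicit design.

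\item \textbf{A Dichotomy}: An inequality between pairs of populations decides whether the Neyman regret can be made $O(\sqrt T\log^3T)$ or must be linear (Theorem~\ref{thm:dichotomy}).

\item \textbf{Rigidity}: For smooth functions of the means of a sufficiently rich outcome, the inequality forces the estimand to be a transformed linear contrast (Theorem~\ref{thm:means}). For contrasts of an analytic functional of a categorical outcome, it forces the functional to be affine, unless the functional involves only one event or the fair coin is always optimal (Theorem~\ref{thm:functionals}). The log and logit contrasts of a binary outcome fail as well (Corollary~\ref{cor:binary}).

\item \textbf{The Price of Nonlinearity}: We compute the minimax regret of any function of two means in the limit of a large outcome range (Theorem~\ref{thm:price}). For risk and odds ratios, we show that efficiency on one population can force an error far above that of a fair coin on another (Proposition~\ref{prop:coin}).
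\end{enumerate}

The populations behind our impossibility results are simple. They consist of two homogeneous periods with one change point between them.

\subsection{Related Work}

Optimal allocation goes back to \citet{Neyman}.
With i.i.d.\ units, it can be learned for a wide range of estimands.
Response-adaptive designs converge to general smooth allocation targets \citep{RSIHR,HZH}, and staged designs are analyzed by \citet{HHK} and \citet{Zhao}.
\citet{LSL} attain the optimized efficiency bound for general smooth estimands under conditions on nuisance estimation.

In the design-based framework, \citet{DGH} obtain Neyman regret $T^{1/2+o(1)}$ for the Horvitz--Thompson estimator.
\citet{Noarov} obtain nearly logarithmic regret under stronger conditions, along with multigroup guarantees.
\citet{Chen} treat regression-adjusted estimators and prove that $\sqrt T$ is the optimal order in $T$ under fourth moment conditions.
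All three papers concern the average treatment effect.
\citet{LiZhao} develop design-based inference for adaptive experiments.
Time trends are a long-standing concern in adaptive trials, mostly because of their effect on bias and error rates \citep{Robertson}.
We know of no earlier result showing that the attainability of the Neyman variance depends on the estimand.

Several of our tools are borrowed.
Our design uses the saddle point step of the response-based algorithm of \citet{BS} for approachability \citep{Blackwell}.
We run it with importance-weighted feedback and with responses that depend on the history.
Reducing a repeated game to a deterministic one is in the spirit of \citet{Vieille}.
Online problems with non-additive objectives are studied by \citet{EvenDar} and \citet{MTY}, and the latter use a two-phase sequence to show that a hindsight benchmark can be unattainable.
Our statistical lower bound adapts the van Trees argument \citep{GL} to a finite population target.
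As in \citet{Armstrong} and \citet{LSL}, the design enters that bound only through expected allocations.

\section{Preliminaries}

\subsection{Potential Outcomes Framework}

Units $t=1,\dots,T$ arrive in order, and $T$ is known.
Unit $t$ has fixed potential outcomes $y_t(1),y_t(0)$ in a known compact set $\cY\subset\R^d$. We write $y$ for the whole sequence.
The experimenter assigns $Z_t\in\{0,1\}$ and observes $Y_t=y_t(Z_t)$.
A \emph{procedure} specifies, for each $T$, a design and an estimator.
The design makes $Z_t$ a function of a random seed and the earlier observations.
The estimator $\hat\tau$ is any function of the seed and all observations.

A \emph{population} is a pair $Q=(Q(1),Q(0))$ of distributions on $\cY$.
Its means are $\mu(Q)=(\mu_1(Q),\mu_0(Q))$ and its covariance matrices are $\Sigma_1(Q),\Sigma_0(Q)$.
We identify a population with its vector of first and second raw moments, so the populations form a compact convex set $\cM$ in a Euclidean space.
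The empirical distributions of $y_t(1)$ and $y_t(0)$ form the population $P_y$.
The estimand is
\[
\tau=g(\mu(P_y)),
\]
where $g$ is twice continuously differentiable on an open set $\cO\subset\R^{2d}$.
The average treatment effect is $g=\mu_1-\mu_0$, and the log risk ratio is $g=\log\mu_1-\log\mu_0$.
If $d+1$ categories are coded as the vertices of a simplex in $\R^d$, then the mean determines the distribution. In this way every smooth functional of the two distributions of a categorical outcome is covered.

\subsection{The Neyman Variance of a General Estimand}

For a population $P$ with $\mu(P)\in\cO$, let $n_1=\nabla_{\mu_1}g$ and $n_0=-\nabla_{\mu_0}g$, evaluated at $\mu(P)$, and let $\sigma_k^2=n_k^\top\Sigma_k(P)n_k$.
We call $P$ \emph{regular} if $\mu(P)\in\cO$ and $\sigma_1\sigma_0>0$.
The regular populations form a relatively open set $\cP\subset\cM$.
The standardized influence functions at $P\in\cP$ are
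\[
e_k^P(x)=n_k^\top\bigl(x-\mu_k(P)\bigr)/\sigma_k ,\qquad k\in\{0,1\}.
\]
For $P=P_y$, let $\rho=\frac1T\sum_t e_1^P(y_t(1))\,e_0^P(y_t(0))\in[-1,1]$.

Consider complete randomization with treatment odds $\lambda$, followed by the plug-in estimator.
By Neyman's variance formula, $T$ times the variance of its linearization is $\sigma_1^2/\lambda+\sigma_0^2\lambda+2\rho\sigma_1\sigma_0$, up to a factor $T/(T-1)$.
Minimizing over $\lambda$ gives the \emph{Neyman odds} and the \emph{Neyman variance},
\[
\lambda_P=\sigma_1/\sigma_0,\qquad T\cdot\VN=2(1+\rho)\sigma_1\sigma_0 .
\]
For the average treatment effect, this is the benchmark of \citet{DGH} with centered outcomes, which is also the intercept-only benchmark of \citet{Chen}.
With $\MSE(y)=\E(\hat\tau-\tau)^2$, define the \emph{Neyman regret} and the \emph{scaled regret}
\[
\reg_T(y)=T^2\bigl(\MSE(y)-\VN\bigr),\qquad
r_T(y)=\frac{\reg_T(y)}{T\sigma_1\sigma_0}=\frac{T\cdot\MSE(y)}{\sigma_1\sigma_0}-2-2\rho .
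\]
When $\rho>-1$, the Neyman ratio $(\MSE-\VN)/\VN$ equals $r_T/(2+2\rho)$.

\subsection{Asymptotic Framework}

We fix $\cY$ and $g$ and let $T$ grow.
Guarantees are required to be uniform over sequences whose population lies in a compact set of regular populations.
That set is not known to the experimenter, and it places no restriction on the order of the units.

\begin{definition}
Let $\cU\subset\cP$ be relatively open. A continuous function $\beta:\cU\to\R$ is \emph{achievable} if a single procedure satisfies
\[
\limsup_{T\to\infty}\ \sup_{y:\,P_y\in K}\bigl\{r_T(y)-\beta(P_y)\bigr\}\le0
\quad\text{for every compact }K\subset\cU .
\]
The estimand \emph{admits Adaptive Neyman Allocation} if $\beta=0$ is achievable on $\cP$.
\end{definition}

\section{The Allocation Game: What Adaptivity Can Guarantee}

\subsection{An Equivalent Deterministic Problem}

For $P\in\cP$ and $Q\in\cM$, let $m_k$ and $v_k$ be the mean and the variance of $e_k^P$ under $Q(k)$.
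For $\lambda\in[0,\infty]$ define
\begin{equation}\label{eq:phi}
\phi_P(Q,\lambda)=v_1\Bigl(\frac{\lambda_P}{\lambda}-1\Bigr)+v_0\Bigl(\frac{\lambda}{\lambda_P}-1\Bigr)-(m_1+m_0)^2 ,
\end{equation}
with the convention $0\cdot\infty=0$.
Think of $Q$ as one period of an experiment whose overall population is $P$.
The first two terms are the cost of using odds $\lambda$ in place of $\lambda_P$ during that period.
The last term is the gain from centering the outcomes at the period's own means.

\begin{definition}
In round $j=1,\dots,N$ of the \emph{allocation game}, nature announces $Q_j\in\cM$ and the experimenter then answers with $\lambda_j\in[0,\infty]$.
A \emph{strategy} gives $\lambda_j$ as a function of $Q_1,\dots,Q_j$.
The sequence $(Q_1,\dots,Q_N)$ is a \emph{play}, and its \emph{average} is $P=\frac1N\sum_jQ_j$.
If $P$ is regular, the \emph{loss} is $\frac1N\sum_j\phi_P(Q_j,\lambda_j)$.
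\end{definition}

The game has no randomness and no estimator, and the experimenter sees both arms of the current period before acting. Only the future is hidden.
Because $e_k^P$ has second moment one under $P(k)$, every play with a regular average satisfies
\begin{equation}\label{eq:unit}
\frac1N\sum_{j=1}^N\bigl(v_{jk}+m_{jk}^2\bigr)=1 ,\qquad k\in\{0,1\},
\end{equation}
where $m_{jk},v_{jk}$ are the values of $m_k,v_k$ at $Q_j$.

\begin{theorem}\label{thm:game}
A continuous function $\beta:\cU\to\R$ is achievable if and only if, for every $N$, some strategy has loss at most $\beta(P)$ on every play whose average $P$ lies in $\cU$.
\end{theorem}

One direction rests on the following proposition, which turns any procedure into a strategy that does at least as well.

\begin{proposition}\label{prop:lower}
Fix a procedure, an integer $N$ and an infinite set $\mathbb T$ of sample sizes.
There is a strategy with the following property.
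For each play with a regular average $P$, there are outcome sequences $y^T$ with $P_{y^T}\to P$ such that $\limsup_{T\in\mathbb T}r_T(y^T)$ is at least the loss of the strategy on that play.
\end{proposition}

\subsection{\design: Turning a Strategy into a Design}

A real experimenter does not see the current outcomes before assigning treatment.
Our design therefore constructs its own populations $q_1,\dots,q_T$ and gives them to a strategy for the $T$-round game.
It chooses the real assignments so that the moments of the experiment track those of this shadow play.

Let $\Lambda=\log T$ with $T\ge3$.
An \emph{action} $a=(\ell,c_1,c_0)$ in $\cA=[1/\Lambda,\Lambda]\times(\conv\cY)^2$ consists of treatment odds and a prediction for each arm.
Write $x^{\otimes2}=xx^\top$. For $x_1,x_0\in\cY$, define the vector
\[
f(a,x_1,x_0)=\Bigl(x_1,\ x_1^{\otimes2},\ x_0,\ x_0^{\otimes2},\ \tfrac1\ell(x_1-c_1)^{\otimes2},\ \ell(x_0-c_0)^{\otimes2},\ c_1c_0^\top-x_1c_0^\top-c_1x_0^\top\Bigr).
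\]
No term multiplies $x_1$ by $x_0$, so grouping terms gives $f=f_1(a,x_1)+f_0(a,x_0)$.
This is what allows $f$ to be estimated from one observed outcome.
We write $f(\nu,Q)$ for the expectation of $f$ when $a\sim\nu$ and $x_k\sim Q(k)$ independently, and $f(a,Q)$ when $\nu$ is a point mass.

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{\design}
\KwIn{A strategy for the $T$-round allocation game}
Set $D_0=0$\;
\For{$t=1,\dots,T$}{
Find a finitely supported distribution $\nu_t$ on $\cA$ and a population $q_t\in\cM$ such that
$\langle D_{t-1},f(\nu_t,Q)\rangle\le\langle D_{t-1},f(a,q_t)\rangle$ for all $Q\in\cM$ and $a\in\cA$\;
Announce $q_t$ to the strategy and project its answer onto $[1/\Lambda,\Lambda]$ to get $\bar\lambda_t$\;
Set the shadow action $\bar a_t=(\bar\lambda_t,\mu(q_t))$\;
Draw $a_t=(\ell_t,c_{t1},c_{t0})$ from $\nu_t$ and set $\pi_{t1}=\ell_t/(1+\ell_t)$, $\pi_{t0}=1-\pi_{t1}$\;
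Assign $Z_t=k$ with probability $\pi_{tk}$ and observe $Y_t$\;
Set $D_t=D_{t-1}+f_{Z_t}(a_t,Y_t)/\pi_{tZ_t}-f(\bar a_t,q_t)$\;
}
\end{algorithm}

The pair $(\nu_t,q_t)$ exists by the minimax theorem.
We estimate the means by
\[
\hat\mu_k=\frac1T\sum_{t=1}^T\Bigl\{c_{tk}+\frac{\mathbf 1[Z_t=k]}{\pi_{tk}}(Y_t-c_{tk})\Bigr\}.
\]
The estimator $\hat\tau$ is $g(\hat\mu)$ projected onto $[-T,T]$, or zero if $\hat\mu\notin\cO$.

\begin{proposition}\label{prop:upper}
For each compact $K\subset\cP$ there is a constant $C$ such that, for every $T\ge C$, every strategy and every $y$ with $P=P_y\in K$, \design{} satisfies
\[
r_T(y)\le\E\Bigl[\frac1T\sum_{t=1}^T\phi_P(q_t,\bar\lambda_t)\Bigr]+\frac{C\log^3T}{\sqrt T},
\qquad
\E\Bigl\|\frac1T\sum_{t=1}^Tq_t-P\Bigr\|\le\frac{C\log^2T}{\sqrt T}.
\]
\end{proposition}

\section{Adaptive Neyman Allocation: A Dichotomy}

\subsection{A Criterion on Pairs of Populations}

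Suppose the first units look like a regular population $Q$.
They may be representative of all the rest, so a procedure with no regret must use odds $\lambda_Q$ on them.
If the population turns out to be close to $P$, the cost per early unit is
\[
\Delta(Q,P)=\phi_P(Q,\lambda_Q).
\]
The next theorem shows that a positive cost can never be recovered later, and that there is no other obstacle.

\begin{theorem}\label{thm:dichotomy}
\begin{enumerate}
\item[(a)] Suppose $\Delta(Q,P)>0$ for some $Q,P\in\cP$. Then there are a compact set $K\subset\cP$ and a constant $c>0$ such that every procedure has
$\liminf_{T}\sup_{y:P_y\in K}\reg_T(y)/T\ge c$.
\item[(b)] Suppose $\cP$ is dense in $\cM$ and $\Delta(Q,P)\le0$ for all $Q,P\in\cP$. Then \design, run with a strategy that answers every regular $Q$ by $\lambda_Q$, has
$\sup_{y:P_y\in K}\reg_T(y)\le O(\sqrt T\log^3T)$ for every compact $K\subset\cP$.
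\end{enumerate}
\end{theorem}

For a linear estimand the gradients are constant, so $\lambda_Q/\lambda_P=\sqrt{v_1/v_0}$ and
\begin{equation}\label{eq:linear}
\Delta(Q,P)=-(\sqrt{v_1}-\sqrt{v_0})^2-(m_1+m_0)^2\le0 .
\end{equation}
This recovers the known positive result for bounded outcomes.
For the log risk ratio, let $Q$ have risks $(0.2,0.8)$ and let $P$ have risks $(0.5,0.5)$.
Then $\lambda_Q=4$, $\lambda_P=1$, $v_1=v_0=0.64$ and $m_1+m_0=0$. Hence $\Delta(Q,P)=1.44$, and every procedure has linear regret.

\subsection{Rigidity: Solving the Criterion}

We first consider outcome spaces on which means and covariances can vary independently.
Call $\cY$ \emph{rich} if no nonzero polynomial of degree at most two vanishes on it.
For $d=1$ this says that the outcome can take at least three values.

\begin{theorem}\label{thm:means}
Let $\cY$ be rich, let $\cO\subset(\conv\cY)^2$ be convex, and suppose that neither $n_1$ nor $n_0$ vanishes on $\cO$.
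The estimand admits Adaptive Neyman Allocation if and only if
$g(\mu)=h(b_1^\top\mu_1-b_0^\top\mu_0)$ for some vectors $b_1,b_0$ and some function $h$ of one variable.
\end{theorem}

This excludes ratios of means, differences of ratio metrics and ratios of two average effects.
It does so even if the means are known to lie in an arbitrarily small open set.

Next, consider a contrast $F(p_1)-F(p_0)$ between the two distributions of a categorical outcome.
The vertices of a simplex are not rich, so Theorem~\ref{thm:means} does not apply, and nonlinear solutions do exist.
For example, let $F(p)=\arccos\sum_x\sqrt{p(x)p^*(x)}$ with $p^*$ on the boundary of the simplex. Its influence function has variance $1/4$ at every $p$.
The fair coin is then always the Neyman design, and there is nothing to learn.
Apart from functions of a single event, all nonlinear solutions have this property.

\begin{theorem}\label{thm:functionals}
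Let $F$ be real analytic on the open probability simplex over a finite set of categories, and suppose $F$ is not a function of the probability of a single event.
The contrast $F(p_1)-F(p_0)$ admits Adaptive Neyman Allocation if and only if $F$ is affine or $\lambda_P=1$ for all $P\in\cP$.
\end{theorem}

An affine $F$ gives the average treatment effect on some score of the outcome.
Effects on the variance or the entropy of an outcome with three or more values, for instance, have linear regret.
The remaining case, a single event, amounts to a binary outcome.

\begin{corollary}\label{cor:binary}
Let $\cY=\{0,1\}$ and $g=G(\mu_1)-G(\mu_0)$ on $(0,1)^2$, with $G'>0$.
If the estimand admits Adaptive Neyman Allocation, then $G$ is bounded.
If $G'(q)=\{q(1-q)\}^\gamma$, the estimand admits it if and only if $|\gamma|\le1/2$.
\end{corollary}

Thus the risk difference ($\gamma=0$) and the arcsine difference ($\gamma=-1/2$) admit Adaptive Neyman Allocation. The log, logit, probit and complementary log-log contrasts do not.
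Replacing $g$ by $h\circ g$ with $h'\ne0$ leaves $\lambda_P$ and $\phi_P$ unchanged, so the conclusion also covers the risk ratio and the odds ratio on their natural scales.

\section{The Price of Nonlinearity}

When the Neyman variance is out of reach, the game measures the shortfall.
We first take a scalar outcome whose range is large compared with its mean, as revenue per customer often is.

\begin{theorem}\label{thm:price}
Let $\cY=[0,M]$ with $M\ge2$, let $\cO\subset(0,1)^2$, and suppose that $n_1n_0\ne0$ on $\cO$.
Put $w=|n_1/n_0|$ and $\Gamma=\sup_\cO w/\inf_\cO w\in[1,\infty]$.
Let $\beta^*(M)$ be the infimum of the constants achievable on $\cP$. Then
\[
\sup_{M\ge2}\beta^*(M)=\lim_{M\to\infty}\beta^*(M)=\sqrt\Gamma+\frac1{\sqrt\Gamma}-2 .
\]
\end{theorem}

The strategy that attains this value adapts to the variances but never updates its guess of the gradient.
As an example, suppose the ratio $\mu_1/\mu_0$ is known to lie between $1/2$ and $2$. Then $\Gamma=4$ and the limit is $1/2$, which is a Neyman ratio of $25\%$ at $\rho=0$.
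If the ratio is unrestricted, the price grows without bound in $M$.
In that case no procedure can guarantee even the conservative bound $4\sigma_1\sigma_0$ on $T\cdot\VN$, the analogue of the bound that \citet{DGH} use for confidence intervals.

We now turn to binary outcomes and the log risk ratio or the log odds ratio.
Suppose the two risks are $\delta$ and $1/2$, in either order, with $\delta$ small.
The fair coin with the plug-in estimator has normalized asymptotic variance $(1+O(\sqrt\delta))/\delta$, whereas $T\cdot\VN=O(\delta^{-1/2})$.
So these are populations on which the Neyman design gains a great deal.

\begin{proposition}\label{prop:coin}
Let $g$ be the log risk ratio or the log odds ratio. There is a constant $C$ such that the following hold for all small $\delta$ and every procedure.
\begin{enumerate}
\item[(a)] There are sequences $y^T$ with risks tending to $(\delta,1/2)$ or to $(1/2,\delta)$ for which $\limsup_T T\cdot\MSE(y^T)\ge(1-C\sqrt\delta)/\delta$.
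\item[(b)] Suppose $\limsup_T r_T\le0$ along all sequences with risks tending to $(2\delta,\delta^2)$. Then there are sequences $y^T$ with risks tending to $(\delta,1/2)$ for which $\limsup_T T\cdot\MSE(y^T)\ge\delta^{-3/2}$.
\end{enumerate}
\end{proposition}

By part (a), no procedure improves on the fair coin over these populations, to leading order in $\delta$.
By part (b), a procedure that is efficient at one pair of risks is worse than the fair coin by a factor of order $\delta^{-1/2}$ at another.
The average treatment effect has no such trade-off, because its Neyman variance can be attained on all populations at once.

\section{Conclusion}

We have characterized the first-order guarantees of two-arm sequential experiments for smooth estimands through a deterministic game.
Learning the outcome distributions from partial observations costs nothing at first order.
The whole cost comes from not knowing where the estimand will be linearized.
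That cost vanishes for the average treatment effect, but not for risk ratios, odds ratios or relative lifts.
An efficiency claim for an adaptive design with one of these estimands must therefore rely on an assumption about the order of arrival.

Our analysis is limited to bounded outcomes and to functions of finitely many means, so it does not cover quantiles of continuous outcomes.
We have not optimized the rate in Theorem~\ref{thm:dichotomy}(b) or the cost of computing the saddle points in \design.
It also remains open to list the solutions of $\Delta\le0$ among functionals of a categorical outcome that are not contrasts.

\appendix

\section{Analysis of the Allocation Game}

\subsection{From Procedures to Strategies (Proposition~\ref{prop:lower})}

\begin{proof}
\textbf{Step 1: a prior on outcome sequences.}
By Carath\'eodory's theorem, each point of $\cM$ is represented by a pair of finitely supported distributions. Fix one such pair for each point.
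For each finite $S\subset\cY$ with $|S|\ge2$, fix a probability density on the zero-sum vectors in $\R^S$ that is the square of a smooth, compactly supported function. Such a density has finite Fisher information.

Split the units into consecutive blocks $I_1,\dots,I_N$ of sizes $T/N+O(1)$.
Given a play, draw independent vectors $h_{jk}$ from the densities attached to the supports of $Q_j(k)$, with $h_{jk}=0$ for a point mass. Put
\[
\vartheta_{jk}=Q_j(k)+T^{-1/3}h_{jk}.
\]
This is always a positive probability vector on the support once $T$ exceeds a threshold depending only on $Q_j(k)$. Below the threshold, put $\vartheta_{jk}=Q_j(k)$.
Given $\vartheta$, draw all potential outcomes independently, with $y_t(k)\sim\vartheta_{jk}$ for $t\in I_j$.
Expectations in this proof include this prior, while $\MSE(y)$ still refers to a fixed sequence.

\textbf{Step 2: the strategy.}
Let $\pi_{jk}^T$ be the expected fraction of $I_j$ assigned to arm $k$.
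Assignments depend only on earlier outcomes, so $\pi_{jk}^T$ depends on the play only through $Q_1,\dots,Q_j$.
Fix a free ultrafilter on $\mathbb T$ and write $\lim$ for limits along it. This provides limits for all plays at once.
Set $\pi_{jk}=\lim\pi_{jk}^T$ and $\lambda_j=\pi_{j1}/\pi_{j0}\in[0,\infty]$. This is a strategy.

\textbf{Step 3: a linear target.}
Fix a play with regular average $P$, and write $\mu=\mu(P)$. Let $u_1=\sigma_1e_1^P$ and $u_0=-\sigma_0e_0^P$. Let $s_{jk}^2=\sigma_k^2v_{jk}$ be the variance of $u_k$ under $Q_j(k)$, and define
\[
\tau^\circ=g(\mu)+\frac1T\sum_t\bigl\{u_1(y_t(1))+u_0(y_t(0))\bigr\}.
\]
Let $\tilde\tau$ be the projection of $\hat\tau$ onto $[g(\mu)-1,g(\mu)+1]$. We claim that
\begin{equation}\label{eq:bayes}
\lim T\,\E(\tilde\tau-\tau^\circ)^2\ge\frac1N\sum_j\Bigl(\frac{s_{j1}^2}{\lambda_j}+s_{j0}^2\lambda_j\Bigr).
\end{equation}

Let $M_{jk}$ be the number of units in $I_j$ that are not assigned to arm $k$.
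Given $\vartheta$, the seed and the observations, the unobserved outcomes are still independent with laws $\vartheta_{jk}$.
The conditional mean of $\tau^\circ$ is therefore
\[
\bar\tau=g(\mu)+\frac1T\sum_tu_{Z_t}(Y_t)+\frac1T\sum_{j,k}M_{jk}\sum_x\vartheta_{jk}(x)u_k(x).
\]
We have $\E(\tilde\tau-\tau^\circ)^2=\E(\tilde\tau-\bar\tau)^2+\E(\bar\tau-\tau^\circ)^2$, and
\begin{equation}\label{eq:unseen}
\lim T\,\E(\bar\tau-\tau^\circ)^2=\lim\frac1T\sum_{j,k}\E\bigl[M_{jk}\Var_{\vartheta_{jk}}(u_k)\bigr]=\frac1N\sum_{j,k}(1-\pi_{jk})s_{jk}^2 .
\end{equation}

For the other term, fix real numbers $b_{jk}$. Let $\partial$ denote differentiation in $\vartheta$ along the fixed direction
\[
\xi_{jk}(x)=b_{jk}\,Q_j(k)(x)\,\bigl\{u_k(x)-\E_{Q_j(k)}u_k\bigr\}.
\]
Given $\vartheta$ and the seed, each sequence of observations compatible with the seed has probability $\prod_j\prod_{t\in I_j}\vartheta_{jZ_t}(Y_t)$.
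The derivative of the logarithm of the joint density of $\vartheta$ and the observations is thus
\[
S=S_{\mathrm{prior}}+\sum_j\sum_{t\in I_j}\frac{\xi_{jZ_t}(Y_t)}{\vartheta_{jZ_t}(Y_t)},
\qquad \E S_{\mathrm{prior}}^2=O(T^{2/3}).
\]
Given $\vartheta$ and the seed, the summands are martingale differences. A summand with $t\in I_j$ and $Z_t=k$ has conditional variance $b_{jk}^2s_{jk}^2+O(T^{-1/3})$. Hence
\[
\lim\E S^2/T=\frac1N\sum_{j,k}\pi_{jk}b_{jk}^2s_{jk}^2 .
\]
The prior is smooth and compactly supported, and $\tilde\tau$ does not depend on $\vartheta$. Integration by parts in $\vartheta$ gives
\[
\E[(\tilde\tau-\bar\tau)S]=\E[\partial\bar\tau]=\frac1T\sum_{j,k}\E[M_{jk}]\,b_{jk}s_{jk}^2 .
\]
Since $T(\tilde\tau-\bar\tau)^2\ge2(\tilde\tau-\bar\tau)S-S^2/T$, it follows that
\[
\lim T\,\E(\tilde\tau-\bar\tau)^2\ge\frac1N\sum_{j,k}s_{jk}^2\bigl\{2(1-\pi_{jk})b_{jk}-\pi_{jk}b_{jk}^2\bigr\}.
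\]
The supremum of a summand over $b_{jk}$ is $s_{jk}^2(1-\pi_{jk})^2/\pi_{jk}$, under our convention $0\cdot\infty=0$.
Adding \eqref{eq:unseen} turns this into $s_{jk}^2(1-\pi_{jk})/\pi_{jk}$, which proves \eqref{eq:bayes}.

\textbf{Step 4: fixed sequences.}
Let $\mathcal E_T$ be the event that the empirical joint distribution of the pairs $(y_t(1),y_t(0))$ is within $T^{-1/4}$ of $\frac1N\sum_jQ_j(1)\otimes Q_j(0)$ in total variation.
Hoeffding's inequality, applied given $\vartheta$, shows that $\Pr(\mathcal E_T^c)=O(e^{-c\sqrt T})$ for some $c>0$.
For large $T$, on $\mathcal E_T$ we have $|\tilde\tau-\tau|\le|\hat\tau-\tau|$ and $|\tau-\tau^\circ|\le C\|\mu(P_y)-\mu\|^2$.
Moreover $\E\|\mu(P_y)-\mu\|^4=O(T^{-4/3})$, and $\tilde\tau-\tau^\circ$ is bounded.
Let $y^T$ maximize $\MSE$ among the finitely many sequences in $\mathcal E_T$ that the prior can produce. The triangle inequality in $L^2$ gives
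\[
\MSE(y^T)^{1/2}\ge\bigl\{\E(\tilde\tau-\tau^\circ)^2\bigr\}^{1/2}-O(T^{-2/3}).
\]
Along these sequences, $P_{y^T}\to P$ and $\rho\to\frac1N\sum_jm_{j1}m_{j0}$. By \eqref{eq:bayes},
\[
\lim r_T(y^T)\ge\frac1N\sum_j\Bigl(v_{j1}\frac{\lambda_P}{\lambda_j}+v_{j0}\frac{\lambda_j}{\lambda_P}-2m_{j1}m_{j0}\Bigr)-2 .
\]
By \eqref{eq:unit}, the right side is the loss. The left side is at most $\limsup_{T\in\mathbb T}r_T(y^T)$.
\end{proof}

\subsection{Analysis of \design{} (Proposition~\ref{prop:upper})}

Here and in the next subsection, $C$ denotes constants that depend only on $\cY$, $g$ and the compact sets involved.

\begin{proof}
\textbf{Step 1: the design is well defined.}
As $a$ ranges over $\cA$, the affine functions $Q\mapsto\langle D_{t-1},f(a,Q)\rangle$ form a compact subset of a finite-dimensional space.
Its convex hull is compact and consists of finite mixtures.
The minimax theorem, applied to this hull and $\cM$, gives a saddle point $(\nu_t,q_t)$, which satisfies the required inequality.
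Only finitely many histories can occur for a fixed $y$, so any rule for selecting the saddle point will do.

\textbf{Step 2: tracking.}
Write $y_t=(y_t(1),y_t(0))$, and regard it also as a pair of point masses in $\cM$.
Given the first $t-1$ rounds, the mean of $D_t-D_{t-1}$ is $f(\nu_t,y_t)-f(\bar a_t,q_t)$.
By the choice of $(\nu_t,q_t)$, its inner product with $D_{t-1}$ is at most zero.
Also $\|D_t-D_{t-1}\|\le C\Lambda^2$, because $\|f_k\|\le C\Lambda$ and $\pi_{tk}\ge1/(2\Lambda)$.
Expanding $\|D_t\|^2$ and summing gives
\begin{equation}\label{eq:track}
\E\|D_T\|^2\le C\Lambda^4T .
\end{equation}
The first four blocks of $D_T$ equal $TP-\sum_tq_t$ plus a martingale with increments at most $C\Lambda$. This proves the second claim.

\textbf{Step 3: the linearized error.}
Let $W=n_1^\top(\hat\mu_1-\mu_1)-n_0^\top(\hat\mu_0-\mu_0)$, where $n_k$ and $\mu_k$ are evaluated at $P$.
With $\epsilon_{tk}=n_k^\top(y_t(k)-c_{tk})$, we have
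\[
TW=\sum_t(Z_t-\pi_{t1})\Bigl(\frac{\epsilon_{t1}}{\pi_{t1}}+\frac{\epsilon_{t0}}{\pi_{t0}}\Bigr).
\]
Given the past and $a_t$, the $t$-th summand has mean zero and variance $\epsilon_{t1}^2/\ell_t+\ell_t\epsilon_{t0}^2+2\epsilon_{t1}\epsilon_{t0}$.
For $\epsilon_k=n_k^\top(x_k-c_k)$, define
\[
L(a,x_1,x_0)=\frac{\epsilon_1^2/\ell+\ell\epsilon_0^2+2\epsilon_1\epsilon_0}{\sigma_1\sigma_0}-\bigl\{e_1^P(x_1)+e_0^P(x_0)\bigr\}^2 .
\]
Then
\[
\frac{T\,\E W^2}{\sigma_1\sigma_0}-2-2\rho=\frac1T\,\E\sum_tL(a_t,y_t).
\]
The product $(n_1^\top x_1)(n_0^\top x_0)$ cancels in $L$. What remains has the form $L=\langle\alpha_P,f\rangle+\alpha_P'$, where the coefficients depend only on $P$ and are bounded on $K$.
Now take $a=\bar a_t$ and average over independent $x_k\sim q_t(k)$. The variables $\epsilon_k$ then have mean zero and variance $\sigma_k^2v_k$, so
\[
\langle\alpha_P,f(\bar a_t,q_t)\rangle+\alpha_P'=\phi_P(q_t,\bar\lambda_t).
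\]
Consequently, by \eqref{eq:track},
\[
\E\sum_tL(a_t,y_t)-\E\sum_t\phi_P(q_t,\bar\lambda_t)=\langle\alpha_P,\E D_T\rangle\le C\Lambda^2\sqrt T .
\]

\textbf{Step 4: the remainder.}
The vector $T(\hat\mu-\mu)$ is a sum of martingale differences of norm at most $C\Lambda$.
Azuma's inequality gives $\Pr(\|\hat\mu-\mu\|>s)\le C\exp\{-Ts^2/(C\Lambda^2)\}$, and hence $\E\|\hat\mu-\mu\|^4\le C\Lambda^4/T^2$.
Choose $\eta>0$ so that the closed $\eta$-neighborhood of $\mu(K)$ lies in $\cO$.
For large $T$, we have $|\hat\tau-\tau-W|\le C\|\hat\mu-\mu\|^2$ when $\|\hat\mu-\mu\|\le\eta$, and $|\hat\tau-\tau-W|\le CT$ always.
Thus $\E(\hat\tau-\tau-W)^2\le C\Lambda^4/T^2$.
Since $\E W^2\le C\Lambda/T$, the Cauchy--Schwarz inequality gives $T\cdot\MSE(y)\le T\,\E W^2+C\Lambda^{5/2}/\sqrt T$.
Together with Step 3, this proves the first claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:game}}

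\begin{proof}
Suppose a procedure achieves $\beta$, and take the strategy from Proposition~\ref{prop:lower}.
For a play with average $P\in\cU$, the populations $P_{y^T}$ eventually lie in a compact neighborhood of $P$ in $\cU$.
The loss is therefore at most $\limsup_Tr_T(y^T)\le\beta(P)$.

Conversely, run \design{} with the given strategy for $N=T$.
Fix a compact $K\subset\cU$ and a compact neighborhood $K'\subset\cU$ of $K$ in $\cM$.
Let $P=P_y\in K$ and $\tilde P=\frac1T\sum_tq_t$.
For $q\in\cM$ and $\lambda\in[1/\Lambda,\Lambda]$, the map $P'\mapsto\phi_{P'}(q,\lambda)$ is bounded by $C\Lambda$ and is $C\Lambda$-Lipschitz on $K'$.
If $\lambda_t$ is the answer before projection, then $\bar\lambda_t\le\lambda_t+1/\Lambda$ and $1/\bar\lambda_t\le1/\lambda_t+1/\Lambda$.
So for large $T$, on the event $\|\tilde P-P\|\le T^{-1/4}$, we have $\tilde P\in K'$ and
\[
\frac1T\sum_t\phi_P(q_t,\bar\lambda_t)
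\le\frac1T\sum_t\phi_{\tilde P}(q_t,\lambda_t)+\frac C\Lambda+C\Lambda T^{-1/4}
\le\beta(\tilde P)+o(1)=\beta(P)+o(1).
\]
By Proposition~\ref{prop:upper} and Markov's inequality, the complementary event has probability at most $C\Lambda^2T^{-1/4}$. It therefore contributes $o(1)$ to the expectation.
All of these bounds are uniform over $K$, and the first claim of Proposition~\ref{prop:upper} finishes the proof.
\end{proof}

\section{Analysis of the Dichotomy}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

\begin{proof}
(a) Consider the two plays $(Q,Q,\dots,Q)$ and $(Q,P,\dots,P)$. Any strategy gives the same first answer $\lambda_1$ to both.
In the first play, $v_{jk}=1$ and $m_{jk}=0$. Every round has nonnegative cost, so the loss is at least
\[
\frac1N\Bigl(\frac{\lambda_1}{\lambda_Q}+\frac{\lambda_Q}{\lambda_1}-2\Bigr).
\]
The second play has average $P_N=P+(Q-P)/N$, which is regular for large $N$.
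In rounds $j\ge2$ we have $v_{jk}=1+O(1/N)$ and $m_{jk}=O(1/N)$. By the AM--GM inequality, for any $\lambda$,
\[
\phi_{P_N}(P,\lambda)\ge-(\sqrt{v_{j1}}-\sqrt{v_{j0}})^2-(m_{j1}+m_{j0})^2\ge-C/N^2 .
\]
The loss on the second play is thus at least $\{\phi_{P_N}(Q,\lambda_1)-C/N\}/N$.
Since $\phi_{P_N}(Q,\lambda_Q)\to\Delta(Q,P)>0$, we can fix $N$ so that this bound is positive at $\lambda_1=\lambda_Q$.
It then stays above a positive constant on a neighborhood of $\lambda_Q$, and the first bound stays above a positive constant outside that neighborhood.
Hence there is $b>0$ such that every strategy loses at least $b$ on one of the two plays.

Let $K\subset\cP$ be a compact neighborhood of $\{Q,P_N\}$ in $\cM$.
By Proposition~\ref{prop:lower}, every procedure has $\limsup_{T\in\mathbb T}\sup_{P_y\in K}r_T(y)\ge b$ for every infinite set $\mathbb T$.
The lower limit over all $T$ is therefore at least $b$. Take $c=b\min_K\sigma_1\sigma_0$.

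(b) Put $\lambda(Q)=\lambda_Q$ for regular $Q$.
For any other $Q$, choose regular $Q^i\to Q$ such that $\lambda_{Q^i}$ converges in $[0,\infty]$, and let $\lambda(Q)$ be the limit.
Each $\phi_P$ is lower semicontinuous on $\cM\times[0,\infty]$, so
\begin{equation}\label{eq:myopic}
\phi_P(Q,\lambda(Q))\le0\quad\text{for all }Q\in\cM\text{ and }P\in\cP .
\end{equation}
Use the strategy $\lambda_t=\lambda(q_t)$.
For large $T$ we have $\lambda_P\in[1/\Lambda,\Lambda]$ for all $P\in K$, so $\bar\lambda_t$ lies between $\lambda(q_t)$ and $\lambda_P$.
By convexity, the set $\{\lambda:\phi_P(q_t,\lambda)\le0\}$ is an interval. It contains $\lambda(q_t)$ by \eqref{eq:myopic} and $\lambda_P$ by \eqref{eq:phi}.
Hence $\phi_P(q_t,\bar\lambda_t)\le0$ for every $t$, and Proposition~\ref{prop:upper} gives the bound.
\end{proof}

\subsection{Functions of Means (Theorem~\ref{thm:means})}

Both rigidity theorems use only the following local consequence of the criterion.

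\begin{lemma}\label{lem:local}
Suppose the estimand admits Adaptive Neyman Allocation. Let $Q_s$ be a smooth curve in $\cM$ that passes through $P\in\cP$ at $s=0$.
Let $X$, $A$ and $B$ be the derivatives at $s=0$ of $\log\lambda_{Q_s}$, $(v_1-v_0)/2$ and $m_1+m_0$, where $m_k,v_k$ are the moments of $e_k^P$ under $Q_s(k)$.
Then $X^2-2AX\le B^2$. In particular, $A=B=0$ implies $X=0$.
\end{lemma}

\begin{proof}
Expanding \eqref{eq:phi} gives $\Delta(Q_s,P)=s^2(X^2-2AX-B^2)+o(s^2)$. By Theorem~\ref{thm:dichotomy}(a), the left side is at most zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:means}]
Suppose $g$ has the stated form. Then $h'\ne0$ and $b_1,b_0\ne0$, and $\phi_P$ is the same as for the linear estimand $b_1^\top\mu_1-b_0^\top\mu_0$ on $\R^{2d}$.
The regular populations of the linear estimand are dense, so \eqref{eq:linear} provides a strategy satisfying \eqref{eq:myopic}. Theorem~\ref{thm:game} shows that $\beta=0$ is achievable for $g$.

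For the converse, richness says that no affine relation holds among the first and second moments, so $\cM$ has nonempty interior.
A surjective linear map sends the interior of a convex body onto the interior of its image.
Hence each $\mu\in\cO$ is the mean of an interior point $P$ of $\cM$.
Near $P$ the means and covariances can be varied freely. In particular the covariances are positive definite and $P$ is regular.

Move the means with velocity $\dot\mu$ and hold the covariances fixed. Let $\dot n_k$ be the resulting derivative of $n_k$, which is linear in $\dot\mu$ and does not depend on the covariances. Then
\[
A=0,\qquad
B=\frac{n_1^\top\dot\mu_1}{\sigma_1}+\frac{n_0^\top\dot\mu_0}{\sigma_0},\qquad
X=\frac{n_1^\top\Sigma_1\dot n_1}{n_1^\top\Sigma_1n_1}-\frac{n_0^\top\Sigma_0\dot n_0}{n_0^\top\Sigma_0n_0}.
\]
By Lemma~\ref{lem:local}, the linear form $X$ vanishes on the hyperplane $B=0$.
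Multiplying $\Sigma_1$ by a scalar near one leaves $X$ unchanged and gives a different hyperplane.
So $X=0$ for all $\dot\mu$, and the same holds for all nearby covariances.

Fix $\dot\mu$. The two fractions in $X$ involve different covariance matrices, so both equal a constant $c$ that does not change under small changes of these matrices.
Thus $(\Sigma_kn_k)^\top(\dot n_k-cn_k)=0$.
Since $n_k\ne0$, the vector $\Sigma_kn_k$ ranges over an open set, and so $\dot n_k=cn_k$ for both $k$.
Every directional derivative of $\nabla g/\|\nabla g\|$ therefore vanishes on $\cO$.
As $\cO$ is convex, $\nabla g$ has a constant direction and $g$ is a function of one linear form.
\end{proof}

\subsection{Contrasts of Functionals (Theorem~\ref{thm:functionals})}

\begin{proof}
Since $F$ is analytic and not constant, $\cP$ is dense.
If $F$ is affine, then \eqref{eq:linear} holds. If $\lambda_P=1$ everywhere, then $\Delta=-(m_1+m_0)^2$.
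In both cases Theorem~\ref{thm:dichotomy}(b) applies. We now prove the converse.

For $p$ in the open simplex, let $\E$ denote expectation under $p$.
For a fixed zero-sum vector $\xi$, let $\partial_\xi$ be the directional derivative and put $h=\xi/p$, so that $\E h=0$. Likewise put $h'=\xi'/p$.
The influence function $u=u^p$ is defined by $\E u=0$ and $\partial_\xi F=\E[uh]$ for all $\xi$.
Let $\sigma^2=\E u^2$ and $e=u/\sigma$.

Merge any two categories $x,x'$ for which $u^p(x)=u^p(x')$ at every $p$.
Moving mass between them does not change $F$, so $F$, $\sigma$ and $\Delta$ depend only on the merged probabilities.
By hypothesis at least three categories remain.
By analyticity, the set $U$ of $p$ at which $u^p$ takes distinct values on all remaining categories is open and dense.

\textbf{Step 1: an equation for $\sigma^2$.}
Apply Lemma~\ref{lem:local} at $P=(p,\tilde p)\in U^2$, moving along a line with direction $(\xi,\tilde\xi)$. With tildes marking quantities at $\tilde p$,
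\[
X=\partial_\xi\log\sigma-\partial_{\tilde\xi}\log\tilde\sigma,\qquad
A=\tfrac12\E[e^2h]-\tfrac12\tilde\E[\tilde e^2\tilde h],\qquad
B=\E[eh]+\tilde\E[\tilde e\tilde h].
\]
The linear form $X$ vanishes wherever $A$ and $B$ do, so $X=\theta A+\eta B$ for some numbers $\theta,\eta$. That is,
\[
\partial_\xi\log\sigma=\tfrac\theta2\E[e^2h]+\eta\,\E[eh],\qquad
\partial_{\tilde\xi}\log\tilde\sigma=\tfrac\theta2\tilde\E[\tilde e^2\tilde h]-\eta\,\tilde\E[\tilde e\tilde h].
\]
On $U$ the functions $1,e,e^2$ are linearly independent. The first equation therefore determines $(\theta,\eta)$ from $p$ alone, and the second determines it from $\tilde p$ alone.
So $\theta$ and $\eta$ are constants, and taking $\tilde p=p$ shows that $\eta=0$.
A direction with $A=1$ and $B=0$ gives $\theta^2-2\theta\le0$. We conclude that $\theta\in[0,2]$ and
\begin{equation}\label{eq:pde}
\partial_\xi\sigma^2=\theta\sum_xu(x)^2\xi(x)\quad\text{on }U .
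\end{equation}
If $\theta=0$, then by continuity $\sigma$ is constant on the simplex and $\lambda_P=1$ everywhere. Assume from now on that $\theta>0$.

\textbf{Step 2: the Hessian.}
Fix $p\in U$. On the space of mean-zero functions with inner product $\E[hh']$, define self-adjoint operators $H$ and $J$ by
\[
\E[h'\,Hh]=\partial_\xi\partial_{\xi'}F,\qquad Jh=uh-\E[uh].
\]
Differentiating $\partial_{\xi'}F=\sum_xu(x)\xi'(x)$ shows that $\partial_\xi u-Hh$ is constant across categories. Differentiating $\sum_xp(x)u(x)=0$ identifies the constant:
\begin{equation}\label{eq:du}
\partial_\xi u=Hh-\E[uh].
\end{equation}
Hence $\partial_\xi\sigma^2=\E[u^2h]+2\E[h\,Hu]$. Comparing with \eqref{eq:pde} gives
\[
Hu=c\,Ju,\qquad c=(\theta-1)/2\in(-1/2,1/2].
\]
Differentiating \eqref{eq:pde} along $\xi'$ and using \eqref{eq:du} gives
\[
\partial_{\xi'}\partial_\xi\sigma^2=2\theta\bigl\{\E[h\,JHh']-\E[uh]\,\E[uh']\bigr\}.
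\]
The left side is symmetric in $\xi$ and $\xi'$. So $JH$ is self-adjoint, which means that $J$ and $H$ commute.
It follows that $(H-cJ)J^iu=0$ for all $i\ge0$.
The function $J^iu$ is a monic polynomial in $u$ of degree $i+1$ with mean zero.
Since $u$ separates the categories, these functions span all mean-zero functions. Therefore $H=cJ$ on $U$.

\textbf{Step 3: integrability.}
Equation \eqref{eq:du} now reads
\[
\partial_\xi u(x)=c\,u(x)\,\frac{\xi(x)}{p(x)}-(1+c)\,\partial_\xi F\quad\text{on }U .
\]
Differentiate along $\xi'$, substitute the same formula for $\partial_{\xi'}u(x)$, and subtract the expression with $\xi$ and $\xi'$ exchanged. Mixed derivatives commute, so
\[
c(1+c)\bigl\{\xi(x)\,\partial_{\xi'}F-\xi'(x)\,\partial_\xi F\bigr\}=0 .
\]
Choose three distinct categories $x,x',x''$. Take any $\xi$ with $\xi(x)\ne0$, and let $\xi'$ move unit mass from $x''$ to $x'$.
The term in braces is then $\xi(x)\{u(x')-u(x'')\}\ne0$.
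Since $c>-1$, we must have $c=0$. Thus the Hessian of $F$ vanishes on the dense set $U$, and $F$ is affine.
\end{proof}

\subsection{Binary Outcomes (Corollary~\ref{cor:binary})}

\begin{proof}
Identify a population with its two risks, so that $\cP=(0,1)^2$ is dense.
Let $V(q)=q(1-q)$ and $s(q)=G'(q)\sqrt{V(q)}$.
For $Q=(q_1,q_0)$, take $P=(\bar q,\bar q)$ with $\bar q=(q_1+q_0)/2$.
Then $\lambda_P=1$ and $m_1+m_0=0$, so
\[
\Delta(Q,P)=(\lambda_Q-1)(v_0-v_1/\lambda_Q).
\]
If the estimand admits Adaptive Neyman Allocation, this is at most zero. Hence $\lambda_Q=s(q_1)/s(q_0)$ lies between $1$ and $v_1/v_0=V(q_1)/V(q_0)$.
Taking $q_0=1/2$ gives $s(q)\le s(1/2)$. So $G'\le s(1/2)/\sqrt V$, which is integrable, and $G$ is bounded.

If $G'=V^\gamma$, then $\lambda_Q/\lambda_P=(v_1/v_0)^{\gamma+1/2}$ for all regular $P$ and $Q$.
The condition just derived forces $0\le\gamma+1/2\le1$.
Conversely, for such $\gamma$ the ratio $z=\lambda_Q/\lambda_P$ always lies between $1$ and $v_1/v_0$. Then $\Delta\le(z-1)(v_0-v_1/z)\le0$, and Theorem~\ref{thm:dichotomy}(b) applies.
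\end{proof}

\section{Analysis of the Price of Nonlinearity}

\subsection{Proof of Theorem~\ref{thm:price}}

\begin{proof}
Let $b=\sqrt\Gamma+1/\sqrt\Gamma-2$. By Theorem~\ref{thm:game} it is enough to analyze the game.

For the upper bound we may assume $\Gamma<\infty$. Put $w_*=(\sup w\cdot\inf w)^{1/2}$.
Answer $Q$ by $\lambda=w_*\{\Sigma_1(Q)/\Sigma_0(Q)\}^{1/2}$, or by $1$ if both variances vanish.
Since $\lambda_P=w\{\Sigma_1(P)/\Sigma_0(P)\}^{1/2}$ and $v_k=\Sigma_k(Q)/\Sigma_k(P)$, where $w$ is evaluated at $\mu(P)$,
\[
\phi_P(Q,\lambda)\le\Bigl(\frac w{w_*}+\frac{w_*}w\Bigr)\sqrt{v_1v_0}-v_1-v_0\le\frac b2(v_1+v_0).
\]
By \eqref{eq:unit}, the loss is at most $b$. Thus $\beta^*(M)\le b$ for every $M$.

For the lower bound, fix $\mu,\mu'\in\cO$, with values $w,w'$, and take $\eta>0$ below all four of their coordinates. Let $N=2$.
In round one, both arms put mass $\eta/M$ on $M$ and the rest on zero.
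In round two, nature announces either the point masses at $2\mu_k-\eta$ or those at $2\mu_k'-\eta$.
In the first case the average $P$ has means $\mu_k$ and variances $(\eta M-\eta^2)/2+(\mu_k-\eta)^2$.
As $M\to\infty$, we have $\lambda_P\to w$, $v_{1k}\to2$, $v_{2k}=0$ and $m_{jk}\to0$.
The loss is therefore at least
\[
(1-o(1))\Bigl(\frac w{\lambda_1}+\frac{\lambda_1}w\Bigr)-2-o(1),
\]
where the $o(1)$ terms do not depend on $\lambda_1$. The second case gives the same bound with $w'$ in place of $w$.
For every $\lambda_1$, at least one of the two bracketed sums is at least $\sqrt{w/w'}+\sqrt{w'/w}$.
Taking the supremum over $\mu,\mu'$ gives $\liminf_M\beta^*(M)\ge b$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:coin}}

\begin{proof}
Here $\sigma_k=s(\mu_k)$, where $s(q)^2=(1-q)/q$ for the log risk ratio and $s(q)^2=1/\{q(1-q)\}$ for the log odds ratio.
In both cases $s(1/2)\le2$ and $s(q)=q^{-1/2}(1+O(q))$ as $q\to0$.

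Take the strategy from Proposition~\ref{prop:lower} with $N=2$.
By \eqref{eq:unit}, the average of $v_{j1}+v_{j0}+(m_{j1}+m_{j0})^2$ over the two rounds is at most $4$. Also $T\cdot\MSE\ge\sigma_1\sigma_0r_T$.
So for each play with regular average $P$, there are sequences with $P_{y^T}\to P$ and
\begin{equation}\label{eq:two}
\limsup_T T\cdot\MSE(y^T)\ge\frac12\Bigl(\frac{\sigma_1^2v_{11}}{\lambda_1}+\sigma_0^2v_{10}\lambda_1\Bigr)-4\sigma_1\sigma_0 .
\end{equation}

(a) Let $Q_1=(2\delta,2\delta)$. If $\lambda_1\ge1$, let $Q_2=(1-2\delta,0)$, so that $P=(1/2,\delta)$.
Then $v_{10}=2-O(\delta)$, and the right side of \eqref{eq:two} is at least $(1-O(\sqrt\delta))/\delta$.
If $\lambda_1<1$, exchange the arms.

(b) Let $Q_1=(2\delta,\delta^2)$. By the hypothesis and Proposition~\ref{prop:lower}, the loss on the play $(Q_1,Q_1)$ is at most zero.
Both rounds of that play have nonnegative cost, which forces
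\[
\lambda_1=\lambda_{Q_1}=\sqrt{\delta/2}\,(1+O(\delta)).
\]
Now let $Q_2=(0,1-\delta^2)$, so that $P=(\delta,1/2)$ and $v_{11}=2-O(\delta)$.
The right side of \eqref{eq:two} is at least $\sqrt2\,\delta^{-3/2}(1-O(\delta))$, which exceeds $\delta^{-3/2}$ for small $\delta$.
\end{proof}

\end{document}
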